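# Optimal rate of linear distributed optimization with delayed sampled-data and unknown connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast linear time-invariant algorithms can minimize a sum of smooth, strongly convex costs over weight-balanced digraphs when convergence must not depend on knowing the connectivity. Let $\kappa$ be the condition number, $\chi$ the inverse spectral gap and $h$ a known bound on the age of the data. Suppose that all agents run the same algorithm, and that it converges on every degree-normalized graph whose Laplacian has numerical range in a sector of half-angle $\phi$. For large $\kappa$ and $\chi$, the best guaranteed exponential rate is, up to absolute constants,
$$h^{-1}(\kappa\chi)^{-\pi/(2\pi-2\phi)}.$$
The impossibility part allows any finite memory and any number of transmitted vectors. In particular, no such algorithm that converges on all these digraphs ($\phi=\pi/2$) is accelerated. The rate is attained by transmitting only the states, under arbitrary asynchronous sampling and delays, provided that a sample takes effect simultaneously at its sender and its receivers. For $\phi=0$ and $\phi=\pi/2$, the ordinary proportional-integral algorithm attains it.

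*Keywords:* Distributed optimization; Sampled-data; Time-delay; Directed graph; Fundamental limitation

## 1. Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging data with their neighbors. A standard solution combines a local gradient flow with proportional-integral (PI) feedback of the disagreement [2,3]. In practice the data are sampled and arrive late. Delays have been treated by matrix inequalities [4] and by passivity [5]. Yan, Yu and Xia [1] treated sampling and delay together, and gave sufficient conditions for convergence of the PI algorithm on weight-balanced digraphs. Their conditions involve the spectrum of the graph. They leave open how fast the algorithm can be, and whether another algorithm could be faster.

For synchronous communication over a known network, the optimal number of rounds per digit of accuracy is known. It has order $\sqrt{\kappa\chi}$ on undirected graphs [6]. It has order $\chi\sqrt\kappa$ on time-varying networks, with possibly nonsymmetric gossip matrices [7]. Local gradient steps can replace momentum [8]. Acceleration is also available under random activations [9,10], and for delayed gradients [11]. The guarantee in [7] needs a valid lower bound on the spectral gap, a global quantity that changes as a network grows or its links weaken. For high-order consensus, fixed gains are known to lose stability as the gap shrinks [12].

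This paper asks what it costs to make convergence independent of the gap. There are two contributions.

First, we prove a speed limit for all finite-dimensional linear time-invariant algorithms with identical agents (Theorem 1). On general weight-balanced digraphs, an algorithm that converges whenever the inverse gap is at most $\bar\chi$ has worst-case rate
$$O\big(h^{-1}(\kappa\chi\min\{\bar\chi,\kappa\chi\})^{-1/2}\big)$$
at inverse gap $\chi$. Thus uncertainty in the gap by a factor $\kappa$ removes acceleration completely. Momentum and additional messages do not help.

Second, we give an algorithm that meets the limit when the gap is arbitrary, for every sector angle (Theorem 2). It handles nonquadratic costs and deterministic asynchronous sampling with delays. On undirected graphs it is the algorithm of [1] with new gains, and it attains the order $\sqrt{\kappa\chi}$ of [6] without synchronization or randomization. We know of neither result in the literature.

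Several tools are borrowed. Algorithms are modeled as linear systems as in [13]. Rate limits have been derived by analytic interpolation in [14] and, for distributed methods, in [15]. Phases of directed Laplacians are used in [16]. Our storage function corresponds to a Zames–Falb multiplier [17] in the coordinates of [2], and our controller is a fractional-order PI controller [18]. The main new steps are the frequency-dependent test network (8) and the identity (14), which makes the tolerated delay independent of $\kappa$.

Section 2 gives the model and three lemmas. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $*$ is causal convolution. An $N\times N$ matrix acts on stacked vectors through its Kronecker product with an identity. We write $\Pi=I-\mathbf 1\mathbf 1^T/N$.

## 2. Preliminaries and problem statement

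### 2.1. Preliminaries

A digraph with weights $a_{ij}\ge0$ has Laplacian $(Lz)_i=\sum_ja_{ij}(z_i-z_j)$. For $\phi\in[0,\pi/2]$, let $\mathbb G_\phi$ be the set of strongly connected, weight-balanced digraphs, of any size, such that
$$\sum_ja_{ij}\le\tfrac12\quad\text{for all }i,\qquad |\arg(z^*Lz)|\le\phi\quad\text{whenever }z\in\mathbb C^N,\ z^*Lz\ne0 .$$
The degree bound is a normalization. The graphs in $\mathbb G_0$ are the undirected ones, and for $\phi=\pi/2$ the angle condition is vacuous. Put
$$\chi=1/\lambda_2\big((L+L^T)/2\big),\qquad \theta=2\phi/\pi,\qquad \nu=1-\theta .$$

**Lemma 1.** *For a graph in $\mathbb G_\phi$ and real $y,z$,*
$$|Lz|^2\le z^TLz\le|z|^2,\qquad z^TLz\ge|\Pi z|^2/\chi,\qquad \cos\phi\,|y^TLz|\le\sqrt{y^TLy}\,\sqrt{z^TLz}.$$

**Proof.** Balance gives $z^TLz=\frac12\sum a_{ij}|z_i-z_j|^2$. The first two bounds follow from Cauchy–Schwarz and the degree bound. The third is the definition of $\chi$. For $\phi<\pi/2$, write $L=L_s^{1/2}(I+K)L_s^{1/2}$ on $\mathbf 1^\perp$, with $L_s=(L+L^T)/2$. Then $K$ is skew-symmetric with norm at most $\tan\phi$, so $I+K$ has norm at most $1/\cos\phi$. □

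A *ring* has nodes $j\in\mathbb Z_N$, $N\ge3$, and $(Lz)_j=a_+(z_j-z_{j-1})+a_-(z_j-z_{j+1})$. Its *first eigenvalue* is the one with eigenvector $(e^{2\pi{\rm i}j/N})_j$.

**Lemma 2.** *If $|\arg\lambda|\le\phi$ and ${\rm Re}(1/\lambda)\ge4$, then $\lambda$ is the first eigenvalue of a ring in $\mathbb G_\phi$ with $\chi=1/{\rm Re}\,\lambda$.*

**Proof.** The Laplacian of a ring is normal, with eigenvalues
$$2(a_++a_-)\sin^2(\pi n/N)+{\rm i}(a_+-a_-)\sin(2\pi n/N).$$
Among the nonzero ones, $n=1$ has the smallest real part and the largest absolute argument.

Let $\psi=|\arg\lambda|$, and take the least $N\ge3$ with $\pi/N\le\pi/2-\psi$. Then some $a_\pm\ge0$ give first eigenvalue $\lambda$. Minimality gives $\pi/N\ge(\pi/2-\psi)/2$, so $\sin^2(\pi/N)\ge\frac14\cos^2\psi\ge{\rm Re}\,\lambda$. Hence $a_++a_-\le\frac12$. □

**Lemma 3.** *Let $F$ be analytic on ${\rm Re}\,s>c$ and omit $(-\infty,0]$. For real $c<s'\le s''$, both $|F(s')/F(s'')|$ and its inverse are at most $\big((s''-c)/(s'-c)\big)^2$.*

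This is the Schwarz–Pick lemma applied to $\sqrt F$.

### 2.2. Problem statement

Agents with states $x_i\in\mathbb R^m$ seek the minimizer $x^\star$ of $\sum_if_i$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $M$-Lipschitz gradient. We put $\kappa=M/\mu$.

Local gradients are available without delay. A transmitted signal $z_j$ is available only as $\hat z_j(t)=z_j(\hat t_j(t))$.

**Assumption 2.** Each $\hat t_j$ is measurable and $t-h\le\hat t_j(t)\le t$. Agent $j$ and all its receivers use the same value $\hat z_j(t)$. Before time $0$ the states are constant and the gradient inputs are zero.

**Remark 1.** This covers the closed loop (35) of [1], with $h=T_{\max}+\tau$. It also allows delays longer than the sampling interval, and lost or reordered samples.

From now on the time unit is chosen so that $h=1$. In the original units, all rates are divided by $h$.

A *linear algorithm* consists of real matrices $A,B,C,E,H,J$ of any finite sizes. They are the same for all agents and act identically on each of the $m$ coordinates. With
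$$x_i=C\zeta_i,\qquad g_i=\nabla f_i(x_i),\qquad z_i=H\zeta_i+Jg_i,\qquad\zeta_i(0)=0,$$
the dynamics in continuous or discrete time are
$$\dot\zeta_i=A\zeta_i+Bg_i+E(L\hat z)_i, \tag{1}$$
$$\zeta_i(t+1)=A\zeta_i(t)+Bg_i(t)+E(Lz(t))_i. \tag{2}$$
These forms include PI algorithms, gradient tracking, and their momentum variants with constant parameters.

An algorithm *converges* on a graph if $x_i(t)\to x^\star$ for all costs under consideration. It has *rate* $\rho$ if, in addition, $x_i(t)-x^\star=O(e^{-\rho t})$.

## 3. Main results

### 3.1. Synchronous communication: a speed limit

The limit already holds for the most regular timing. We consider either (1) with the constant delay $\hat t_j(t)=t-1$, or the periodic scheme (2).

**Theorem 1.** *Let $m\ge4$, $\kappa\ge16$ and $36\le\chi\le\bar\chi<\infty$, and consider all quadratic costs satisfying Assumption 1. Suppose that a linear algorithm converges on every ring in $\mathbb G_\phi$ with inverse gap at most $\bar\chi$. If it has rate $\rho>0$ on an undirected ring in $\mathbb G_0$ with inverse gap $\chi$, then*
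$$\min\{1,\rho\}\le768\,(\kappa\chi)^{-1/2}\min\{\bar\chi,\kappa\chi\}^{-\phi/(2\pi-2\phi)}. \tag{3}$$

Put $p(s)=s$ for (1) and $p(s)=e^{-s}$ for (2). An eigenvalue $\lambda$ of $L$ enters the transfer functions through $q=\lambda e^{-s}$. The following zero-exclusion lemma lets the eigenvalue vary with frequency.

**Lemma 4.** *Let $\Lambda\subset\mathbb C$ be convex with more than one point. Let $R=n/d$ be a quotient of coprime polynomials in $(p,q)$. In case (1), assume that $d$ divides a polynomial monic in $p$. In case (2), assume that $d(0,0)\ne0$. Suppose that $R(p(s),\lambda e^{-s})$ extends analytically to ${\rm Re}\,s>0$ for each $\lambda\in\Lambda$. Then:*

*(a) $d(p(s),\lambda e^{-s})\neq0$ for ${\rm Re}\,s>0$ and $\lambda\in\Lambda$.*

*(b) Let $\delta>0$, and let $q(s)$ be an analytic function of $e^{-s}$ on the closed disc of radius $e^{-\delta}$. If $e^sq(s)\in\Lambda$ on ${\rm Re}\,s=\delta$, then $d(p(s),q(s))\ne0$ for ${\rm Re}\,s\ge\delta$.*

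**Proof.** The polynomials $n,d$ have finitely many common zeros. Hence (a) holds for all but finitely many $\lambda\in\Lambda$. The function in (a) never vanishes identically, so Hurwitz's theorem gives the remaining $\lambda$.

For (b), fix $\lambda_0\in\Lambda$ and consider
$$d\big(p(s),\,uq(s)+(1-u)\lambda_0e^{-s}\big),\qquad0\le u\le1 .$$
By convexity and (a), it has no zero on ${\rm Re}\,s=\delta$. In case (1), its zeros in ${\rm Re}\,s\ge\delta$ are uniformly bounded, because the second argument is bounded. In case (2), we count zeros in the disc of the variable $e^{-s}$. By the argument principle the count does not depend on $u$, and it is zero at $u=0$. □

**Proof of Theorem 1.** We may assume $\rho\le1$. Put $\lambda_0=1/\chi$ and
$$\Lambda=\{\lambda:\ |\arg\lambda|\le\phi,\ {\rm Re}(1/\lambda)\ge4,\ {\rm Re}\,\lambda\ge1/\bar\chi\}.$$
This convex set contains $[\lambda_0,1/4]$. By Lemma 2, each $\lambda\in\Lambda$ is the first eigenvalue of a ring on which the algorithm converges.

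*Step 1: costs that couple two modes.* Identify $\mathbb R^4$ with $\mathbb C^2$, and give any further coordinates the cost $\mu|\cdot|^2/2$. On a ring with first eigenvalue $\lambda$, let $U_j={\rm diag}(1,e^{2\pi{\rm i}j/N})$ and
$$f_j(x)=\tfrac12x^*U_j\mathcal AU_j^*x-{\rm Re}\,(U_jb)^*x,$$
where $b\in\mathbb R^2$ and $\mathcal A$ is real symmetric with spectrum in $[\mu,M]$.

The solution has the form $x_j=U_jy$, and $L$ acts on $y$ as ${\rm diag}(0,\lambda)$. Thus $y$ is the response to the step $b$ of
$$T=(I+\mathcal P\mathcal A)^{-1}\mathcal P,\qquad \mathcal P={\rm diag}\big(P(p,0),P(p,q)\big).$$
Here
$$P=-C(pI-A-qEH)^{-1}(B+qEJ)\quad\text{in case (1)},$$
$$P=-C(I-pA-qEH)^{-1}(pB+qEJ)\quad\text{in case (2)}.$$
The denominators of $T$ divide the characteristic polynomial of the closed loop. This polynomial has the form $\det(pI-A'-qE')$ or $\det(I-pA'-qE')$, as Lemma 4 requires.

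Convergence makes $T(p(s),\lambda e^{-s})$ analytic on ${\rm Re}\,s>0$ for $\lambda\in\Lambda$. The rate assumption makes it analytic on ${\rm Re}\,s>-\rho$ for $\lambda=\lambda_0$.

*Step 2: an omitted ray.* Define
$$W(p,q)=1+(M-\mu)\frac{P(p,q)}{1+\mu P(p,q)},\qquad W_0(p)=W(p,0).$$
For $\mathcal A=\mu I$, the functions $W_0$ and $W$ are the diagonal entries of $I+(M-\mu)T$.

For $\alpha\in[0,1]$, take $v=(\sqrt\alpha,\sqrt{1-\alpha})^T$ and $\mathcal A=\mu I+(M-\mu)vv^T$. The rank-one inversion formula gives
$$R_\alpha:=1-(M-\mu)v^TTv=\frac1{\alpha W_0+(1-\alpha)W}. \tag{4}$$
Wherever $W_0$, $W$ and all $R_\alpha$ are analytic, no convex combination of $W_0$ and $W$ vanishes. There,
$$W_0/W\notin(-\infty,0]. \tag{5}$$
In particular, $F_0(s)=W_0(p(s))/W(p(s),\lambda_0e^{-s})$ is analytic and omits $(-\infty,0]$ on ${\rm Re}\,s>-\rho$.

For $\mathcal A=\mu I$ the minimizer is $(b_1/\mu,0)$. So at $s=0$ we have $T={\rm diag}(1/\mu,0)$, and $F_0(0)=\kappa$. Lemma 3 gives
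$$|F_0(\rho)|\ge\kappa/4. \tag{6}$$

*Step 3: a frequency-dependent eigenvalue.* Let
$$r=\max\{\rho,(36/\bar\chi)^{1/(2-\theta)}\}\le1,\qquad w(s)=r+\tfrac12(1-e^{-s}),$$
and define $\beta>0$ by $\beta^2=\sinh^2(\rho/2)+12\lambda_0w(\rho)^\theta$. Since $r\le w(\rho)\le2r$,
$$12\lambda_0r^\theta\le\beta^2\le\tfrac12\rho^2+24\lambda_0r^\theta\le2r^\theta. \tag{7}$$
Set
$$\ell(s)=\tfrac1{12}\big(\beta^2-\sinh^2(s/2)\big)\,w(s)^{-\theta}. \tag{8}$$
Then $\ell(\rho)=\lambda_0$, and $\ell(s_1)=0$ at $s_1=2\,{\rm arsinh}\,\beta\in(\rho,2\beta]$.

We claim that $\ell({\rm i}\omega)\in\Lambda$ for all real $\omega$. With $c=\sin^2(\omega/2)$,
$$\ell=\tfrac1{12}(\beta^2+c)w^{-\theta},\qquad{\rm Re}\,w=r+c,\qquad|w|^2\le r^2+3c .$$
Hence $|\arg\ell|\le\theta\pi/2=\phi$. Concavity of $\log\cos$ gives ${\rm Re}(z^\theta)\ge({\rm Re}\,z)^\theta$ for ${\rm Re}\,z>0$. Applying this to $w$ and $1/w$, and using (7), we get
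$${\rm Re}\frac1\ell\ge\frac{12(r+c)^\theta}{\beta^2+c}\ge4,$$
$${\rm Re}\,\ell\ge\frac{\beta^2+c}{12}\Big(\frac r{r^2+3c}\Big)^\theta\ge\min\Big\{\frac{\beta^2}{r^2},\frac13\Big\}\frac{r^{2-\theta}}{12}\ge\min\Big\{\lambda_0,\frac{r^{2-\theta}}{36}\Big\}\ge\frac1{\bar\chi}.$$
This proves the claim.

*Step 4: comparison.* For $\delta>0$, let $q(s)=e^{-s}\ell(s-\delta)$. The delay factor $e^{-s}$ cancels the term $e^{s}$ in $\sinh^2$, so $q$ satisfies the hypothesis of Lemma 4(b).

Apply that lemma to $W$ and to each $R_\alpha$. By (4) and (5),
$$F(s)=W_0(p(s))/W(p(s),q(s))$$
is analytic and omits $(-\infty,0]$ on ${\rm Re}\,s>\delta$. By construction, $F(s_1+\delta)=1$ and $F(\rho+\delta)=F_0(\rho+\delta)$. Lemma 3 gives $|F_0(\rho+\delta)|\le s_1^2/\rho^2$.

Let $\delta\to0$ and use (6) and (7):
$$\kappa/4\le4\beta^2/\rho^2\le2+96\lambda_0r^\theta/\rho^2 .$$
Since $\kappa\ge16$, this gives $\rho^2\le768\,r^\theta/(\kappa\chi)$.

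If $r=\rho$, it follows that $r^{2-\theta}\le768/(\kappa\chi)$. Otherwise $r^{2-\theta}=36/\bar\chi$. In both cases $r^{2-\theta}\le768/\min\{\bar\chi,\kappa\chi\}$. Substituting, and using $\theta/(2-\theta)=\phi/(\pi-\phi)\le1$, proves (3). □

### 3.2. Asynchronous sampling: an optimal algorithm

Let $\varepsilon=10^{-4}$ and $0<\sigma\le\varepsilon$. Define
$$k_\nu(t)=t^{\nu-1}e^{-\sigma t}/\Gamma(\nu),$$
with $k_0$ the unit impulse. Its Laplace transform is $(s+\sigma)^{-\nu}$.

For $\nu\in\{0,1\}$, take $k=k_\nu$. Otherwise, take any finite sum of exponentials $k$ with
$$\int_0^\infty e^{\sigma t/8}|k-k_\nu|\,dt\le\cos\phi. \tag{9}$$
Such sums exist: the representation
$$k_\nu(t)=\frac{\sin\pi\nu}\pi\int_0^\infty u^{-\nu}e^{-(\sigma+u)t}du$$
converges absolutely in this weighted norm, so Riemann sums suffice.

We use the algorithm
$$\begin{aligned}
\dot x_i&=-\gamma\nabla f_i(x_i)-v_i-w_i, &\gamma&=2\sigma/\mu,\\
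v_i&=\varepsilon(L\hat x)_i+\varepsilon^2k*(L\hat x)_i,\qquad &\dot w_i&=\sigma v_i,\quad w_i(0)=0.
\end{aligned}\tag{10}$$
It has the form (1) with $z_i=x_i$, and we allow any $x(0)$. Picard iteration gives a unique global solution.

For $\nu=0$, the transfer function from $L\hat x$ to $v+w$ is $(\varepsilon+\varepsilon^2)(1+\sigma/s)$. For $\nu=1$, it is $\varepsilon+(\varepsilon\sigma+\varepsilon^2)/s$. In both cases (10) is the PI algorithm of [1].

**Theorem 2.** *Under Assumptions 1 and 2, on every graph in $\mathbb G_\phi$, the solutions of (10) satisfy*
$$\sum_i|x_i(t)-x^\star|^2\le C_0e^{-2\rho t}\sum_i\Big(\kappa|x_i(0)-x^\star|^2+\frac{|\nabla f_i(x^\star)|^2}{\mu^2}\Big),$$
*where $C_0$ is an absolute constant and*
$$\rho=\frac18\min\Big\{\sigma,\ \frac{\varepsilon^3\sigma^{-\nu}}{\kappa\chi}\Big\}.$$

**Proof.** *Step 1: coordinates.* Replace $x_i$ by $x_i-x^\star$ and $w_i$ by $w_i+\gamma\nabla f_i(x^\star)$. Balance and optimality give $\sum_iw_i=0$. We may replace $\hat t_i$ by $\max\{\hat t_i,0\}$. Put
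$$\psi(x)=\gamma\sum_i\big(f_i(x^\star+x_i)-f_i(x^\star)-\nabla f_i(x^\star)^Tx_i\big)-\tfrac\sigma2|x|^2 .$$
This function is separable, $\sigma$-strongly convex and $b$-smooth with $b=2\sigma\kappa$. Its minimum is $\psi(0)=0$. Let $\psi^*$ be its convex conjugate, and set
$$\eta=-w-\sigma x,\qquad G=\nabla\psi(x)-\eta,\qquad\xi=\nabla\psi^*(\eta).$$
Then
$$\dot x=-G-v,\qquad\dot\eta=\sigma G,\qquad(I-\Pi)(\eta+\sigma x)=0. \tag{11}$$
Define
$$\Delta(z)=\psi(z)+\psi^*(\eta)-\eta^Tz\ge0,\qquad\Theta=(x-\xi)^TG-\Delta(x),\qquad V=\tfrac12|x|^2+\frac{\psi^*(\eta)}\sigma.$$
Here $\Theta=\psi(\xi)-\psi(x)-\nabla\psi(x)^T(\xi-x)$. Smoothness therefore gives $\Theta\ge|G|^2/(2b)$, and also $\psi^*(\eta)\ge|\eta|^2/(2b)$. By (11),
$$\dot V=-\Delta(x)-\Theta-x^Tv.$$

Fix a horizon $t$. Write $\mathcal I(a)=\int_0^te^{2\rho s}a(s)\,ds$ and $[a]=e^{2\rho t}a(t)$. Put $\langle a,c\rangle=\mathcal I(a^Tc)$ and $\|a\|^2=\langle a,a\rangle$. Let
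$$X=\|\dot x\|,\qquad Q=\langle\hat x,L\hat x\rangle,\qquad S=\varepsilon\sqrt Q .$$
Young's convolution inequality, applied to each agent, gives $\|x-\hat x\|^2\le e^{2\rho}X^2\le2X^2$.

*Step 2: dissipation in the network.* Let $\dot y=\sigma(\Pi\hat x-y)$ with $y(0)=0$, and put $Y=\|y\|^2+[|y|^2]/(2\sigma)$. We claim that
$$\langle\hat x,v\rangle\ge(\varepsilon-\varepsilon^2)Q+16\rho\kappa Y. \tag{12}$$

Let $z(\omega)$ be the Fourier transform of $e^{\rho s}\hat x(s)1_{[0,t]}(s)$. Put $\sigma'=\sigma-\rho$, $n={\rm i}\omega+\sigma'$ and $\beta=\arcsin(\sigma'/|n|)$. For $\nu>0$, the sector condition gives
$${\rm Re}(n^{-\nu}z^*Lz)\ge|n|^{-\nu}\frac{\sin\nu\beta}{\sin(\nu\pi/2)}\,{\rm Re}(z^*Lz).$$
By concavity, the ratio of sines is at least $2\beta/\pi\ge\sigma'/(2|n|)$. Since $|n|\ge\sigma'\ge\sigma/2$,
$${\rm Re}(n^{-\nu}z^*Lz)\ge\frac{\sigma^{-\nu}}{8\chi}\Big|\frac{\sigma\Pi z}n\Big|^2 .$$
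For $\nu=0$ this bound is immediate.

Now $\sigma\Pi z/n$ is the transform of $e^{\rho s}y(s)$, continued after time $t$ by free decay. Parseval's identity and causality give
$$\langle\hat x,k_\nu*L\hat x\rangle\ge\sigma^{-\nu}Y/(8\chi).$$
By (9) and Lemma 1, replacing $k_\nu$ by $k$ changes the left side by at most $Q$. The definition of $\rho$ now gives (12).

*Step 3: the sampling error.* Let $k_s(u)=\min\{1,u^{\nu-1}\}e^{-\sigma u}/\Gamma(\nu)$, with $k_s=0$ if $\nu=0$. Split $v$ into a slow part and a remainder:
$$v_2=\varepsilon^2k_s*L\hat x,\qquad v_1=v-v_2,\qquad r=\dot x+v_1 .$$
By (11), $v_2=-G-r$.

With weight $e^{\rho u}$, the kernel $k-k_s$ has absolute mass at most $1/\Gamma(1+\nu)+1\le3$. The kernel $k_s$ is nonincreasing, with weighted mass at most $k_s(0)/(\sigma-\rho)$. Also $k_s(0)\le1$ and $3k_s(0)\le4\nu\le4\cos\phi$.

Let $dk_s$ denote the derivative of $k_s$, including its jump at $0$. Integration by parts shows that $dk_s$ and $dk_s+2\rho k_s$ have weighted absolute mass at most $3k_s(0)$. Young's inequality, Lemma 1 and $\dot\eta=-\sigma(v_2+r)$ yield
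$$\begin{gathered}\|v_1\|\le2S,\qquad\|r\|\le X+2S,\qquad\|\dot v_2\|\le4\varepsilon S,\qquad\|\dot\eta\|\le2\varepsilon S+\sigma\|r\|,\\
|\langle\dot v_2+2\rho v_2,x\rangle|\le4\varepsilon^2\sqrt Q\,(\sqrt Q+2X)=4S^2+8\varepsilon SX.\end{gathered}\tag{13}$$

Integrate $-v_2=\nabla\psi(x)-\eta+r$ against $\dot x$, agent by agent, from $\hat t_i$ to $t$. Since $\psi$ is separable, we obtain the identity
$$-v_2^T(x-\hat x)=\Delta(x)-\Delta(\hat x)+\mathcal R, \tag{14}$$
where
$$\mathcal R=\sum_i\int_{\hat t_i}^t\big(r_i(s)+\eta_i(t)-\eta_i(s)+v_{2,i}(s)-v_{2,i}(t)\big)^T\dot x_i(s)\,ds .$$
The term $\Delta(x)$ cancels in $\dot V$, leaving
$$\dot V=-\Delta(\hat x)-\Theta-\hat x^Tv-v_1^T(x-\hat x)+\mathcal R.$$
By (13), the weighted integral of the last two terms is at most
$$2X(\|v_1\|+\|r\|+\|\dot\eta\|+\|\dot v_2\|)\le3X^2+10XS\le4X^2+25S^2 .$$
Put $\mathcal D=[V]+\mathcal I(\Delta(\hat x)+\Theta)$. We have shown that
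$$\mathcal D+\langle\hat x,v\rangle\le V(0)+2\rho\,\mathcal I(V)+4X^2+25S^2. \tag{15}$$

*Step 4: absorbing the exponential weight.* By (11), $\eta^T\hat x\le\eta^T\Pi\hat x+\sigma|x-\hat x|^2/4$. Since $\Pi\hat x=y+\dot y/\sigma$, integration by parts gives
$$\langle\eta,\Pi\hat x\rangle=\Big(1-\frac{2\rho}\sigma\Big)\langle\eta,y\rangle-\langle G,y\rangle+\frac{[\eta^Ty]}\sigma\le\tfrac12\big(\mathcal I(\psi^*(\eta)+\Theta)+[V]\big)+2bY .$$
The inequality uses $|a^Ty|\le|a|^2/(4b)+b|y|^2$ three times. By the definition of $\Delta(\hat x)$,
$$\mathcal I\big(\psi(\hat x)+\tfrac12\psi^*(\eta)\big)\le\mathcal D+2bY+\tfrac\sigma2X^2 .$$
Also $\|x\|^2\le4\,\mathcal I(\psi(\hat x))/\sigma+4X^2$. Since $\rho\le\sigma/8$, it follows that
$$2\rho\,\mathcal I(V)\le\tfrac12\mathcal D+16\rho\kappa Y+6\rho X^2 .$$
Combining this with (12) and (15) gives
$$\tfrac12\big([V]+\mathcal I(\Theta)+\varepsilon Q\big)\le V(0)+5X^2. \tag{16}$$

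*Step 5: bounding the velocity.* By (11), $X^2=-\langle G+v_1+v_2,\dot x\rangle$. Also
$$\tfrac d{dt}\Delta(x)=G^T\dot x-\sigma(\Delta(x)+\Theta).$$
Hence $-\langle G,\dot x\rangle\le\Delta_0-[\Delta(x)]$, where $\Delta_0$ is the initial value of $\Delta(x)$. Next,
$$-\langle v_2,\dot x\rangle=-[v_2^Tx]+\langle\dot v_2+2\rho v_2,x\rangle.$$
Put $Z(t)=[\psi^*(\eta)]/\sigma$. For almost every $t$, the boundary terms satisfy
$$-[\Delta(x)+v_2^Tx]=[\Theta+\xi^TG+r^Tx]\le[\Theta]+\dot Z+[|r||x|].$$
Using (13) and $3SX\le(X^2+9S^2)/2$, we get
$$X^2\le2\Delta_0+2[\Theta]+2\dot Z+2[|r||x|]+17S^2. \tag{17}$$

Add six times (17) to (16). Use $12|r||x|\le|x|^2/8+288|r|^2$ and $\|r\|^2/2\le X^2+4S^2$. With
$$\mathcal E=\frac Z{48}+\frac12\mathcal I(\Theta+|r|^2),\qquad \mathcal E_0=V(0)+12\Delta_0,$$
the result is
$$\mathcal E\le\mathcal E_0+576\,\dot{\mathcal E}\quad\text{almost everywhere}. \tag{18}$$
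So if $\mathcal E$ ever exceeds $\mathcal E_0$, it grows at least like $e^{t/576}$.

*Step 6: excluding growth.* Let $K(t)=\max_i\sup_{0\le s\le t}e^{-4\varepsilon s}|x_i(s)|$. The degree and kernel bounds give, for $s\le t$,
$$|v_i(s)|\le2\varepsilon K(t)e^{4\varepsilon s},\qquad|w_i(s)|\le|w_i(0)|+\tfrac\varepsilon2K(t)e^{4\varepsilon s}.$$
Monotonicity of $\nabla f_i$ gives $\frac d{ds}|x_i|\le|v_i|+|w_i|$. Hence $K(t)\le{\rm const}+\frac58K(t)$, and $K$ is bounded.

Therefore $\mathcal E=O(e^{9\varepsilon t})=o(e^{t/576})$. By (18), $\mathcal E\le\mathcal E_0$ for all $t$.

Finally, $X^2\le2\|r\|^2+8S^2\le4\mathcal E_0+8S^2$, so (16) gives $[V]\le42\,\mathcal E_0$. The stated bound follows from $\psi(x)\le\sigma\kappa|x|^2$, from $\psi^*(\eta)\le|\eta|^2/(2\sigma)$, and from $|\eta_i(0)|/\sigma\le|x_i(0)|+2|\nabla f_i(x^\star)|/\mu$. □

**Corollary 1.** *Let $m\ge4$, $\kappa\ge16$ and $\chi\ge36$. Consider the algorithms (1) that converge on all of $\mathbb G_\phi$, for all costs and timings satisfying Assumptions 1 and 2. Let $\rho^\star$ be the supremum of the rates in $(0,1]$ that such an algorithm guarantees on the graphs in $\mathbb G_\phi$ with inverse gap at most $\chi$. Then*
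$$10^{-13}(\kappa\chi)^{-\pi/(2\pi-2\phi)}\le\rho^\star\le768\,(\kappa\chi)^{-\pi/(2\pi-2\phi)} .$$

**Proof.** For the upper bound, take $\bar\chi=\kappa\chi$ in Theorem 1. For the lower bound, take $\sigma=(\varepsilon^3/(\kappa\chi))^{1/(1+\nu)}$ in Theorem 2, and note that $1/(1+\nu)=\pi/(2\pi-2\phi)$. □

**Remark 2.** Convergence of (10) needs only bounds on $\mu$, $h$, $\phi$ and the degrees. An estimate of $\kappa\chi$ serves only to tune $\sigma$. A wrong estimate slows the algorithm but cannot destabilize it.

## 4. Examples

The examples are analytical.

**(1) Networks with short cycles.** Let $l\ge2$, and suppose that $L$ is a nonnegative combination of Laplacians of directed cycles of length at most $l$. Each of these is normal, with eigenvalues in the sector of half-angle $\phi=\pi/2-\pi/l$. The numerical range of $L$ lies in the same sector. For this $\phi$, Corollary 1 gives the rate $h^{-1}(\kappa\chi)^{-l/(l+2)}$.

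| $l$ | $\phi$ | Optimal order of $\rho h$ | Order $\nu$ in (10) |
|---|---|---|---|
| 2 | $0$ | $(\kappa\chi)^{-1/2}$ | $1$ (PI) |
| 3 | $\pi/6$ | $(\kappa\chi)^{-3/5}$ | $2/3$ |
| 4 | $\pi/4$ | $(\kappa\chi)^{-2/3}$ | $1/2$ |
| unbounded | $\pi/2$ | $(\kappa\chi)^{-1}$ | $0$ (PI) |

**(2) The value of knowing the gap.** Take $\phi=\pi/2$. For $\bar\chi=\chi$, the bound (3) has order $1/(\chi\sqrt\kappa)$, the rate per round achieved in [7]. For $\bar\chi\ge\kappa\chi$, it has order $1/(\kappa\chi)$, which the PI algorithm attains. Guaranteeing convergence for every gap therefore costs a factor of order $\sqrt\kappa$. On undirected graphs, the same guarantee costs only a constant factor.

## 5. Conclusion

We have found the optimal rate of linear time-invariant algorithms with identical agents, when the data are sampled and delayed and convergence must hold for every spectral gap. Its exponent is set by the sector angle of the admissible Laplacians. With suitable gains, the PI algorithm studied in [1] has optimal order both on undirected graphs and on general weight-balanced digraphs.

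The constants are absolute but far too conservative for practical tuning. Theorem 1 does not cover nonlinear, time-varying or agent-dependent algorithms, and we have not shown that it is sharp for $\phi>0$ and $\chi\ll\bar\chi\ll\kappa\chi$. Theorem 2 does not cover delays that differ between the receivers of one sample.

## References

[1] J. Yan, H. Yu, X. Xia, Distributed optimization of multi-agent systems with delayed sampled-data, Neurocomputing 296 (2018) 100–108.

[2] S.S. Kia, J. Cortés, S. Martínez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication, Automatica 55 (2015) 254–264.

[3] B. Gharesifard, J. Cortés, Distributed continuous-time convex optimization on weight-balanced digraphs, IEEE Trans. Autom. Control 59 (2014) 781–786.

[4] S. Yang, Q. Liu, J. Wang, Distributed optimization based on a multiagent system in the presence of communication delays, IEEE Trans. Syst. Man Cybern. Syst. 47 (2017) 717–728.

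[5] T. Hatanaka, N. Chopra, T. Ishizaki, N. Li, Passivity-based distributed optimization with communication delays using PI consensus algorithm, IEEE Trans. Autom. Control 63 (2018).

[6] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, L. Massoulié, Optimal algorithms for smooth and strongly convex distributed optimization in networks, ICML, 2017.

[7] D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov, Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks, NeurIPS, 2021.

[8] K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik, ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, ICML, 2022.

[9] M. Even et al., A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, arXiv:2106.07644.

[10] A. Nabli, E. Oyallon, DADAO: Decoupled accelerated decentralized asynchronous optimization, arXiv:2208.00779.

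[11] M. Gürbüzbalaban, M.H. Rafi, N.S. Aybat, W.U. Bajwa, DREAM: Delay-resistant acceleration with momentum, arXiv:2610.37444.

[12] E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, Automatica 153 (2023).

[13] A. Sundararajan, B. Van Scoy, L. Lessard, Analysis and design of first-order distributed optimization algorithms over time-varying graphs, IEEE Trans. Control Netw. Syst. 7 (2020).

[14] V. Ugrinovskii, I.R. Petersen, I. Shames, A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions, Automatica 155 (2023).

[15] S. Zhang, W. Wu, Z. Li, J. Chen, T.T. Georgiou, Frequency-domain analysis of distributed optimization: fundamental convergence rate and optimal algorithm synthesis, IEEE Trans. Autom. Control 69 (2024).

[16] D. Wang, W. Chen, L. Qiu, Synchronization of diverse agents via phase analysis, Automatica 159 (2024).

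[17] G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968) 89–108.

[18] I. Podlubny, Fractional-order systems and $PI^\lambda D^\mu$-controllers, IEEE Trans. Autom. Control 44 (1999) 208–214.
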